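# Limits of Overestimation Control: Batch Q-Learning Is a Nearly Minimax Value Estimator on Every Finite Deterministic MDP with Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variants of $Q$-learning try to remove its overestimation, recently with the help of local variance information. We study how much any such method can gain on a given finite MDP. Rewards are Gaussian, each state-action pair has a fixed sample budget, and the agent knows the transitions and all variances. Let $W$ be the overestimation of batch $Q$-learning in the worst case over the unknown mean rewards. For deterministic transitions and horizon $H$, every estimator of the optimal value has worst-case error at least $cW/\log^2(2H)$, where $c$ is an absolute constant. For discounted deterministic MDPs with cycles, the same holds up to a polylogarithm of size and effective horizon. Random transitions behave differently. With $M$ noisy pairs, the largest possible gain over $W$ is a factor of order $M^{1/4}$. It is attained on an MDP of horizon three by an adaptively weighted combination of the single and the double estimator.

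## 1. Introduction

$Q$-learning (Watkins & Dayan, 1992) maximizes over noisy estimates and therefore overestimates (Thrun & Schwartz, 1993). Proposed remedies include double $Q$-learning (van Hasselt, 2010), its weighted version (Zhang et al., 2017), and ensembles (Lan et al., 2020). They can underestimate instead, and their success depends on the environment.

Döring et al. (2025) propose to adapt the correction locally. Their algorithm ADDQ reads variances from learned return distributions and uses them to weight single against double updates. They motivate this with a two-step deterministic MDP with Gaussian rewards, and suggest that Gaussian process theory should allow computations for more general MDPs.

We ask how far this programme can go. Suppose that the variance information were perfect. On which MDPs could an agent then estimate the optimal value substantially better than $Q$-learning? An answer requires a lower bound for each individual MDP.

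Earlier work gives partial information. Unbiased estimation of a maximum is impossible (Hirano & Porter, 2012; see also van Hasselt, 2013), but this does not quantify the error. Khamaru et al. (2021) prove an instance-dependent lower bound from two hypotheses. It corresponds to the standard deviation $D$ defined below, which can be smaller than the overestimation by a factor of order $\sqrt H$. Yang & Yuan (2026) study local minimax risk in linear stochastic optimization. Closest to our work are results for special graphs. A chain of binary decisions amounts to estimating an $\ell_1$-norm (Lepski et al., 1999; Cai & Low, 2011). Hidden paths have been studied in lattices and trees with identically distributed noise (Arias-Castro et al., 2008; Berger & Peres, 2013).

We allow arbitrary graphs and variances. For Gaussian rewards, fixed sample budgets and known transitions, we prove the following.

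- On every deterministic episodic MDP, no method improves the worst-case error of batch $Q$-learning by more than a factor $C\log^2(2H)$. The numbers of states and actions play no role.
- On every finite deterministic discounted MDP, the improvement is at most polylogarithmic in size and effective horizon.
- Random transitions can allow a polynomial improvement. Its largest possible order is $M^{1/4}$ for $M$ noisy pairs. Adaptive weights attain it, and constant weights never gain more than a constant factor.

## 2. $Q$-learning and overestimation control

### 2.1. Tabular setting

Fix a finite MDP with initial state $s_0$ and set $E$ of state-action pairs. It is either *discounted*, with $\gamma\in(0,1)$, or *episodic*. In the episodic case, states lie in layers $0,\dots,H$, every transition advances one layer, and the last layer is a single terminal state. A discount factor can then be absorbed into the rewards.

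The agent receives $N_e\ge1$ independent rewards with law $\mathcal N(\theta_e,\sigma_e^2)$ from each pair $e$. Their averages are
$$Y=\theta+\xi,\qquad \xi_e\sim\mathcal N(0,v_e)\ \text{independent},\qquad v_e=\sigma_e^2/N_e\ge0 .$$
A pair is *noisy* if $v_e>0$. Let $d^\pi$ be the vector of expected (discounted) visit counts of a deterministic stationary policy $\pi$. The optimal value of $s_0$ is
$$V(\theta)=\max_\pi\langle d^\pi,\theta\rangle .$$

We call $V(Y)$ the *batch $Q$-learning estimate*. It solves Bellman's equation with averaged rewards. In the bandit MDP of Döring et al., it is what their cyclic exploration with a target matrix computes.

An *estimator* is any possibly randomized function of the samples. It may use the transitions and the variances, so only $\theta\in\mathbb R^E$ is unknown. This covers distributional methods, ensembles, and adaptive exploration that takes at most $N_e$ samples from pair $e$. By sufficiency, an estimator is a randomized function of $Y$.

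Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.2. The overestimation problem

Define
$$W=\mathbb E V(\xi),\qquad D^2=\max_\pi\sum_e d^\pi(e)^2v_e,\qquad R=\inf_T\sup_\theta\mathbb E_\theta|T-V(\theta)| .$$
All three depend on the given transitions and variances. The number $R$ is the best worst-case error achievable on this MDP.

**Proposition 2.1.** *For all $\theta$, we have $0\le\mathbb E_\theta V(Y)-V(\theta)\le W$, with equality on the right at $\theta=0$. Moreover, $\operatorname{Var}_\theta V(Y)\le D^2$. Hence batch $Q$-learning has mean absolute error at most $W+D$, and $R\le W/2+D$.*

Thus $W$ is exactly the worst-case overestimation. The question is whether $R$ can be much smaller.

### 2.3. Overestimation control with adaptive weights

Suppose that all $N_e$ are even, and split the samples into halves with averages $Y^A$ and $Y^B$. Let $\pi^A$ be optimal for $Y^A$. Treating policies as arms, the weighted combination of the single and the double estimator is
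$$T_\beta=\beta\,V(Y^A)+(1-\beta)\,\langle d^{\pi^A},Y^B\rangle .$$

**Proposition 2.2.** *For every constant $\beta\in[0,1]$, the worst-case absolute bias of $T_\beta$ is at least $W/5$. There is a data-dependent $\beta\in[0,1]$ for which $T_\beta$ has worst-case mean absolute error at most $CR$.*

Up to constants, $R$ is therefore also the limit of what adaptive weights can achieve. Both propositions are proved in Appendix A.

## 3. How much overestimation can be removed?

Call an error $\delta$ *unavoidable* if both of the following hold.

1. Every estimator $T$ satisfies $\mathbb P_\theta(|T-V(\theta)|\ge\delta)\ge1/4$ for some $\theta$.
2. If $\mathbb P_\theta(T>V(\theta))\le1/4$ for all $\theta$, then $\mathbb P_\theta(T\le V(\theta)-\delta)\ge1/4$ for some $\theta$.

The first property gives $R\ge\delta/4$. The second says that protection against overestimation forces underestimation by $\delta$.

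### 3.1. Deterministic episodic MDPs

**Theorem 3.1.** *On every episodic MDP of Section 2.1 with deterministic transitions, the error $c\,(W/\log^2(2H)+D)$ is unavoidable. Consequently,*
$$c\Big(\frac{W}{\log^2(2H)}+D\Big)\le R\le\frac W2+D .$$

At fixed horizon, batch $Q$-learning is thus minimax up to a constant on each deterministic MDP, however large it is and however uneven its variances are.

Some power of $\log H$ is necessary. Consider a chain with two actions at each step, one with $v_e=1$ and one with $v_e=0$. Then $W=H/\sqrt{2\pi}$ and $D=\sqrt H$. Up to a linear term, $V$ is half the $\ell_1$-norm of the $H$ differences of means. By Theorem 1 of Cai & Low (2011), this norm can be estimated with root mean squared error $O(H/\sqrt{\log H})$, uniformly over $\mathbb R^H$. So $R\le CW/\sqrt{\log H}$ for $H\ge2$.

The proof in Appendix B rests on a structural fact. Every layered graph contains trees, placed one after another in time, that together account for a fraction $c/\log(2H)$ of its overestimation. In each tree we hide a signal comparable to the overestimation of that tree. Random amplitudes then keep the evidence from accumulating across trees.

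### 3.2. Deterministic discounted MDPs

In grid worlds and similar environments, a policy can return to a state and collect the same estimation error repeatedly. The conclusion survives with larger logarithmic factors.

**Theorem 3.2.** *On every discounted MDP of Section 2.1 with deterministic transitions, the error $c\,(W/\Lambda^{7/2}+D)$ is unavoidable, where $\Lambda=\log\frac{2|E|}{1-\gamma}$.*

The proof is in Appendix C.

### 3.3. Random transitions

**Theorem 3.3.** *In the setting of Section 2.1:*

*(a) On every MDP with $M\ge1$ noisy pairs, the error $cWM^{-1/4}$ is unavoidable.*

*(b) For every sufficiently large $M$, there is an episodic MDP with horizon $3$, at most $2M^8$ states, $M$ noisy pairs and $W>0$, on which $R\le CWM^{-1/4}$.*

Determinism therefore cannot be dropped from Theorem 3.1. By Proposition 2.2, an adaptive weight beats every constant weight on this MDP by a factor of order $M^{1/4}$.

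In the example, a random transition averages over many decisions that share the same noisy rewards. Each decision puts a kink into $V$, but their average is close to a function that has an unbiased estimator of small variance. The proof is in Appendix D.

## 4. Summary, limitations, and future work

With deterministic transitions and Gaussian rewards, the worst-case overestimation of batch $Q$-learning reflects, up to logarithms, a real uncertainty about the optimal value. Exact knowledge of the variances does not resolve that uncertainty. With random transitions, most of the overestimation can be removable.

The results have four limitations.

1. The best exponent of $\log H$ in Theorem 3.1 lies between $1/2$ and $2$, and we have not determined it.
2. The bounds concern value estimation in the worst case over mean rewards. They allow gains for particular rewards, and they say nothing about policy quality.
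3. The upper bound is for batch $Q$-learning. Online $Q$-learning can be worse (Li et al., 2024).
4. Theorem 3.3(b) uses known transitions and many noise-free pairs. Its weight is not the ADDQ rule, and we do not give an efficient way to compute it.

It remains open to characterize the MDPs with random transitions that permit a polynomial gain.

## A. Tools from statistics (Proofs of Propositions 2.1 and 2.2)

### A.1. Indistinguishable priors

Two priors on $\theta$ are *close* if the resulting laws of $Y$ have total variation distance at most $1/4$.

**Lemma A.1.** *Suppose that $\Pi_0,\Pi_1$ are close and that, for some $x$ and $\delta>0$,*
$$\Pi_0(V\le x-\delta)\ge7/8,\qquad \Pi_1(V\ge x+\delta)\ge7/8 .$$
*Then $\delta$ is unavoidable.*

*Proof.* Under the two mixtures, $\mathbb P_{\Pi_0}(T\ge x)+\mathbb P_{\Pi_1}(T<x)\ge3/4$. Removing the two exceptional events leaves at least $1/2$, which gives the first property. Under the hypothesis of the second property, $\mathbb P_{\Pi_0}(T\ge x)\le3/8$. Hence $\mathbb P_{\Pi_1}(T<x,\ V\ge x+\delta)\ge1/4$. ∎

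For vectors supported on noisy pairs, write $(\theta,\theta')_v=\sum_e\theta_e\theta'_e/v_e$. The likelihood ratios $L_\theta=d\mathbb P_\theta/d\mathbb P_0$ satisfy
$$\mathbb E_0[L_\theta L_{\theta'}]=\exp(\theta,\theta')_v. \tag{1}$$
The total variation distance of two mixtures is at most half the $L^2(\mathbb P_0)$-distance of their likelihood ratios.

A random vector supported on noisy pairs is *faint* if two independent copies satisfy
$$(\theta,\theta')_v\ge0\quad\text{and}\quad\mathbb E\exp(\theta,\theta')_v\le3 .$$
A fixed vector with $(\theta,\theta)_v=1$ is faint.

**Lemma A.2.** *Let $\theta^1,\dots,\theta^m$ be independent faint vectors, carried by disjoint fixed sets of pairs.*

*(a) If $\sum_j\lambda_j^2\le1/9$, then the law of $\sum_j\lambda_j\theta^j$ is close to the point mass at $0$.*

*(b) There are symmetric laws $\nu_0,\nu_1$ on $[-\frac12,\frac12]$, with $\int\lambda_+\,d(\nu_1-\nu_0)\ge c/\log(2m)$, that have the following property. For any fixed $\theta^0$, the two laws of $\theta^0+\sum_j\lambda_j\theta^j$ obtained by drawing the $\lambda_j$ independently from $\nu_0$ or from $\nu_1$ are close.*

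*Proof.* (a) By (1) and Jensen's inequality, the likelihood ratio has second moment at most $\prod_j3^{\lambda_j^2}\le3^{1/9}$. Finally, $\frac12(3^{1/9}-1)^{1/2}<1/4$.

(b) We use the moment matching of Lepski et al. (1999), in the form of Lemma 1 of Cai & Low (2011). Combined with Bernstein's approximation bound for $|x|$, it states the following. For every even $J>0$, there are symmetric laws on $[-1,1]$ whose first $J$ moments agree and whose means of $|x|$ differ by at least $c/J$.

Take the least even $J\ge\log_2(4m)$ and rescale these laws to $[-\frac12,\frac12]$. A common shift does not change total variation, so let $\theta^0=0$. By (1), the squared $L^2$-distance on the $j$th set of pairs is
$$\sum_{l>J}\Big(\int\lambda^l\,d(\nu_1-\nu_0)\Big)^2\,\frac{\mathbb E(\theta^j,\theta^{j\prime})_v^l}{l!}\le3\cdot4^{-J}.$$
The sets are independent, so the total variation distance is at most $m2^{-J}\le1/4$. ∎

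**Corollary A.3.** *On every MDP, $D/6$ is unavoidable.*

*Proof.* If $D=0$, then $V(\theta)$ is a function of the noise-free coordinates and both properties are immediate. Otherwise let $d$ attain the maximum defining $D$, and put $\theta_e=d(e)v_e/(3D)$. Then $(\theta,\theta)_v=1/9$ and $V(\theta)\ge D/3$. Apply Lemmas A.2(a) and A.1. ∎

If two errors are unavoidable, so is their average. In Theorems 3.1 and 3.2 it therefore remains to treat the term involving $W$, and we may assume $W>0$.

### A.2. Proof of Proposition 2.1

The function $V$ is convex and subadditive, and $V(0)=0$. Hence $V(\theta)\le\mathbb EV(\theta+\xi)\le V(\theta)+W$, with equality on the right at $\theta=0$. As a function of the standardized noise, $V(Y)$ is $D$-Lipschitz. The Gaussian Poincaré inequality gives the variance bound. The estimator $V(Y)-W/2$ shows that $R\le W/2+D$. ∎

### A.3. Proof of Proposition 2.2

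For constant $\beta$, the bias at $\theta=0$ is $\sqrt2\beta W$. Now draw $\theta_e\sim\mathcal N(0,2v_e)$ independently. Then $\mathbb EV(\theta)=\sqrt2W$ and $\mathbb EV(Y^A)=2W$. Since $\mathbb E[Y^B\mid Y^A]=Y^A/2$, the double estimate has mean $W$. The average bias is therefore $(1+\beta-\sqrt2)W$. For every $\beta$, one of these two biases is at least $W/5$ in absolute value.

Given an estimator $T$, choose $\beta$ so that $T_\beta$ is the point nearest to $T$ in the interval $I$ between the two estimates. Then
$$|T_\beta-V(\theta)|\le|T-V(\theta)|+\operatorname{dist}(V(\theta),I).$$
If $\pi^*$ is optimal for $\theta$, then
$$V(Y^A)\ge V(\theta)+\langle d^{\pi^*},Y^A-\theta\rangle,\qquad \langle d^{\pi^A},Y^B\rangle\le V(\theta)+\langle d^{\pi^A},Y^B-\theta\rangle .$$
Both noise terms have second moment at most $2D^2$. So the expected distance is at most $CD$, and $D\le24R$ by Corollary A.3. ∎

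## B. Deterministic episodic MDPs (Proof of Theorem 3.1)

With deterministic transitions, pairs are the edges of a directed graph. For a set $p$ of edges, write $\xi(p)$ and $v(p)$ for the sums over $p$. The *width* of a family $\mathcal B$ of paths is $w(\mathcal B)=\mathbb E\max_{p\in\mathcal B}\xi(p)$.

### B.1. Hiding a signal in a tree

**Lemma B.1.** *Consider a finite rooted tree with independent edge weights $\xi_e\sim\mathcal N(0,v_e)$, whose root-to-leaf paths have width $w>0$. There are a number $G\ge cw$ and a faint vector $\theta\ge0$ such that every realization of $\theta$ is supported on one root-to-leaf path and has $\sum_e\theta_e=G$.*

*Proof.* Let $\tau^2=\max_pv(p)$, and let $\mu$ be the law of the maximizing path, with fixed tie-breaking. Chaining with this law is an idea of Fernique (1975).

Put $I(e)=-\log\mu(\{p:e\in p\})$. For $i\ge0$, the edges with $I(e)\le2^i$ form a subtree $T_i$ that contains the root and has at most $e^{2^i}$ leaves. For $i\ge1$, put $p_i=p\cap(T_i\setminus T_{i-1})$.

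**Step 1: An upper bound on the width.** Let $\mu(p)>0$. Round $v(p\cap T_i)$ down to a multiple of $4^{-i}\tau^2$. Let $y_i$ be the first vertex of $p$ at which the accumulated variance reaches this rounded value, and let $y_{-1}$ be the root.

The vertices $y_i$ move monotonically along $p$ and eventually exhaust its variance. The stretch from $y_{i-1}$ to $y_i$ has variance at most $v(p_i)+4^{1-i}\tau^2$ for $i\ge1$, and at most $\tau^2$ for $i=0$.

As $p$ varies, there are at most $e^{2^i}(4^i+1)^2$ such stretches of index $i$. Indeed, a leaf of $T_i$ and two rounded values determine one. By a union bound, with probability at least $3/4$, for all $i$ the noise on every stretch of index $i$ is at most $C2^{i/2}$ standard deviations. On this event,
$$\xi(p)\le C\sum_{i\ge1}2^{i/2}\sqrt{v(p_i)}+C\tau .$$

The maximum has variance at most $\tau^2$, so it is at least $w-2\tau$ with probability at least $3/4$. Hence the fixed set
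$$\mathcal G=\Big\{p:\ \sum_{i\ge1}2^{i/2}\sqrt{v(p_i)}\ge c_1w-C_1\tau\Big\}$$
has $\mu(\mathcal G)\ge1/2$, for suitable absolute constants $c_1,C_1$.

**Step 2: The signal.** If $C_1\tau\ge c_1w/2$, put $\theta_e=v_e/\tau$ on a path of variance $\tau^2$. This vector is faint and has sum $\tau\ge cw$.

Otherwise draw $p$ from $\mu(\cdot\mid\mathcal G)$ and put
$$\theta_e=\frac{2^{i/2}v_e}{3\sqrt{v(p_i)}}\qquad\text{for } e\in p_i\text{ with }v(p_i)>0,$$
and $\theta_e=0$ elsewhere. The sum is at least $G=c_1w/6$. Scale each realization down so that its sum equals $G$.

For two independent draws, let $I^*$ be the value of $I$ on their last common edge, or $0$ if there is none. For $I^*>x$ to hold, the second path must contain the first edge of the first path with $I>x$. Thus $\mathbb P(I^*>x)\le2e^{-x}$.

If $I^*\le1$, then $(\theta,\theta')_v=0$. If $2^{i-1}<I^*\le2^i$ with $i\ge1$, the Cauchy–Schwarz inequality gives
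$$(\theta,\theta')_v\le\frac19\sum_{j=1}^i2^j\le I^*/2 .$$
Therefore $\mathbb E\exp(\theta,\theta')_v\le\mathbb Ee^{I^*/2}\le3$. ∎

### B.2. Finding trees in an arbitrary layered graph

A *bundle* from $x$ to $z$ is a family of paths from $x$ to $z$ of one of two kinds. If $x$ and $z$ lie in adjacent layers, it is a set of parallel edges. Otherwise, its paths pass through distinct vertices of some intermediate layer. Their parts before that layer form a tree rooted at $x$, and their parts after it form a tree rooted at $z$.

**Lemma B.2.** *Consider a layered graph with $H$ steps and centered, jointly Gaussian edge weights, not necessarily independent. Suppose that its source-to-sink paths have width $W$. Then there are bundles $\mathcal B_1,\dots,\mathcal B_m$, occupying non-overlapping time intervals and with endpoints on a common source-to-sink path, such that*
$$\sum_jw(\mathcal B_j)\ge cW/\log(2H).$$

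*Proof.* Let $W(x,z)$ be the width of all paths from $x$ to $z$, and let $B(x,z)$ be the largest width of a bundle between them. For adjacent layers, the two agree.

Otherwise let $y$ range over the vertices of a middle layer that lie on a path from $x$ to $z$. Let $F_y(\xi)$ be the largest weight of such a path through $y$. Then
$$W(x,z)\le\max_y\,[W(x,y)+W(y,z)]+\mathbb E\max_y\,(F_y-\mathbb EF_y). \tag{2}$$

For any weights $\eta$, the maximizing paths $p_y(\eta)$ can be chosen to form a bundle. To do so, fix an optimal incoming edge at each vertex of the first half, and an optimal outgoing edge at each vertex of the second half.

We now use the rotation argument of Maurey and Pisier (Pisier, 1986). For an independent copy $\xi'$, put
$$\xi_\phi=\xi\sin\phi+\xi'\cos\phi,\qquad \dot\xi_\phi=\xi\cos\phi-\xi'\sin\phi .$$
For each $\phi$, these are independent copies of $\xi$. A maximum of finitely many smooth functions has, almost everywhere, the derivative of any maximizer. Hence
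$$F_y(\xi)-F_y(\xi')=\int_0^{\pi/2}\dot\xi_\phi\big(p_y(\xi_\phi)\big)\,d\phi .$$
By Jensen's inequality and conditioning on $\xi_\phi$, the last term of (2) is at most
$$\mathbb E\max_y\big(F_y(\xi)-F_y(\xi')\big)\le\int_0^{\pi/2}\mathbb E\max_y\dot\xi_\phi\big(p_y(\xi_\phi)\big)\,d\phi\le\frac\pi2B(x,z).$$

Apply (2) recursively, splitting each time at a vertex $y$ that attains its first maximum. All selected vertices lie on one path, and $W$ is at most $\pi/2$ times the sum of $B(x,z)$ over all intervals of the recursion. There are at most $1+\lceil\log_2H\rceil$ generations, and the intervals of one generation do not overlap. Choose the generation with the largest sum. ∎

### B.3. Proof of the theorem

**Step 1: One kink for each bundle.** Apply Lemma B.2 and discard bundles of width zero. One of the two trees of $\mathcal B_j$ has width at least $w(\mathcal B_j)/2$. A set of parallel edges counts as a single tree.

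Follow this tree from its root to its first branching point. Let $E_1$ consist of one branch with all its descendants, and let $E_2$ consist of the other branches with theirs. The common trunk contributes mean zero to the maximum. So for one $i\in\{1,2\}$, the tree keeps at least half its width when all variances outside $E_i$ are set to zero. Some path of $\mathcal B_j$ avoids $E_i$.

Lemma B.1 now gives a faint vector $\theta^j\ge0$, carried by $E_i$, with sum $G_j\ge cw(\mathcal B_j)$. For each realization, one path of the bundle collects all of $\theta^j$ and another collects none of it. Draw the $\theta^j$ independently. Since the choices in different bundles can be concatenated freely,
$$V\Big(\sum_j\lambda_j\theta^j\Big)=\sum_jG_j(\lambda_j)_+\qquad\text{for all }\lambda\in\mathbb R^m. \tag{3}$$

**Step 2: The priors.** Put $G=\sum_jG_j\ge cW/\log(2H)$ and $\Gamma^2=\sum_jG_j^2$. Lemma A.2(a) with $\lambda_j=G_j/(3\Gamma)$ gives close priors with values $0$ and $\Gamma/3$. Thus $\Gamma/6$ is unavoidable.

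Next use the priors of Lemma A.2(b) with $\theta^0=0$. By (3) and $m\le H$, their means of $V$ differ by some $g\ge cG/\log(2H)$. Under each of them, $V$ has variance at most $\Gamma^2/16$.

If $\Gamma\le g/4$, then Chebyshev's inequality and Lemma A.1 show that $g/4$ is unavoidable. Otherwise $\Gamma/6\ge g/24$. In both cases $cW/\log^2(2H)$ is unavoidable. ∎

## C. Deterministic discounted MDPs (Proof of Theorem 3.2)

Unrolling the MDP in time lets us apply Lemma B.2, but the resulting bundles may share edges of the original graph. The main work is to separate them.

By Corollary A.3, we may assume that
$$W\ge K\Lambda^{7/2}D \tag{4}$$
for a large absolute constant $K$. The constants $c,C$ below do not depend on $K$.

**Step 0: Normalization.** Discard unreachable states, and let $\ell(s)$ be the graph distance from $s_0$ to $s$. Give an edge $e$ from $s$ to $s'$ the *cost*
$$\kappa(e)=(1+\ell(s)-\ell(s'))\log(1/\gamma)\ge0 .$$
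Multiply $\theta_e$ and $\sqrt{v_e}$ by $\gamma^{\ell(s)}$. A walk $w=(e_0,e_1,\dots)$ from $s_0$ then has return $\langle d_w,\theta\rangle$, where
$$d_w=\sum_te^{-\kappa(e_0,\dots,e_{t-1})}\mathbf 1_{e_t}.$$
This change of coordinates preserves $V$, $W$ and $D$. The cost of a walk depends only on its endpoints and its length, and every state can be reached at cost zero.

Define $d_w$ in the same way for walks from any state. Let $n_w$ be the vector of visit counts, and put $|x|^2=\sum_ex_e^2v_e$. Prefixing a walk of cost zero shows that $|d_w|\le D$ for every walk. Consequently, if $\kappa(w)\le2$,
$$|n_w|\le CD,\qquad\text{and}\qquad |n_w|\le CD\,\kappa(w)\ \text{ if $w$ is closed}. \tag{5}$$
For the second bound, repeat $w$ forever.

**Step 1: Many alternatives along one walk.** Let $X(\xi)$ be the maximum of $\langle n_w,\xi\rangle$ over walks from $s_0$ of cost at most $1$, including the empty walk. A walk of cost at most $1$ from any other state has weight at most $X(\xi)+X(-\xi)$.

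Cut an infinite walk into maximal pieces of cost at most $1$, each followed by one more edge. The discount drops by a factor of at least $e$ each time. Abel summation within the pieces gives
$$V(\xi)\le C\big(X(\xi)+X(-\xi)+\max_e|\xi_e|\big).$$
Since $v_e\le D^2$, the last term has mean at most $CD\sqrt\Lambda$. So (4) implies $\mathbb EX\ge cW$.

Form the layered graph of all pairs (state, time) that can be reached at cost at most $1$. Add a noise-free "stopped" vertex to each later layer, accessible from every vertex of the preceding layer. Paths to the final stopped vertex represent exactly the walks that define $X$. The graph has at most $|E|+2+1/(1-\gamma)$ steps.

Apply Lemma B.2. A bundle has at most $|E|+1$ paths, so
$$w(\mathcal B_j)\le C\sqrt\Lambda\,t_j,\qquad t_j=\max_{p,q\in\mathcal B_j}|n_p-n_q| .$$
At most one bundle with $t_j>0$ ends at a stopped vertex. It has $t_j\le CD$, and we discard it. The remaining $t_j$ sum to at least $cW/\Lambda^{3/2}$. Sorting them and using the harmonic sum, we find $m$ of them that are at least some $t>0$, with
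$$mt\ge cW/\Lambda^{5/2}\ge cKD. \tag{6}$$

Call two walks $p,q$ a *diamond* if they have the same endpoints and length and $|n_p-n_q|\ge t$. A *chain* is a walk with marked, non-overlapping stretches, each of which is one side of a diamond. We have found a chain from $s_0$ with $m$ diamonds and cost at most $1$.

**Step 2: Removing distant intersections.** Consider collections of total cost at most $1$ that consist of one *open* chain starting at $s_0$ and $k\ge0$ *closed* chains. Each closed chain must contain a diamond. By (5), a closed chain costs at least $ct/D$, so $k\le CD/t$.

Choose a collection that maximizes the number of diamonds plus $3k$. A maximum exists because the total length is bounded. By (6), this collection has at least $m-3k\ge m/2$ diamonds.

Put $\Delta=1$ for the open chain, and let $\Delta$ be the cost for a closed chain. Some chain then has at least $m\Delta/4$ diamonds. Fix it. Since $t\le CD\Delta$ by (5), it has at least $cK$ diamonds.

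Let *block* $j$ consist of both sides of diamond $j$, together with the stretch leading to it from the previous diamond or from $s_0$. We claim that non-neighbouring blocks share no vertex. In a closed chain, neighbours are understood cyclically.

Suppose that non-neighbouring blocks $i<j$ share a vertex. Route the chain through that vertex in both blocks, which does not change the cost. Cut out the closed walk between the two visits. It contains a diamond, and so does the remainder if the chain was closed. At most two diamonds are lost and $k$ increases by one. This contradicts maximality.

**Step 3: Beads and gates.** Keep every fourth diamond. Erase the loops of the connecting walk from each kept diamond $j$ to the next one. The resulting simple path retains an edge from block $j+2$, since otherwise two non-neighbouring blocks would meet. Choose such an edge as a *gate*.

The gates cut the structure into *beads*. A bead consists of a kept diamond and the adjacent connecting parts, and it has an entry and an exit vertex. Beads are vertex-disjoint. Indeed, by Step 2, two beads could meet only in the two parts of one connecting path, and that path is simple.

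We now form a subgraph $\mathcal H$ from the beads and gates, and declare some beads *active*.

- For a closed chain, add a path of cost zero from $s_0$, stopped when it first meets a bead. All other beads are active, numbered from there.
- For the open chain with $b$ beads, continue from its last diamond under any stationary policy. Add this continuation, stopped when it first returns to a bead, say bead $i$. If it never returns, put $i=b$. If $i>b/2$, beads $1,\dots,i-1$ are active. Otherwise beads $i+1,\dots,b-1$ are active.

There are $r\ge cm\Delta$ active beads, with $r\le|E|$. A walk from $s_0$ in $\mathcal H$ meets them in order, possibly cyclically. It enters each at its entry and can leave it only through its gate. The first active bead can be reached at cost at most $2$.

A *lap* crosses each active bead once, by a simple path followed by the gate. All bead and gate edges together cost at most $2\Delta$. In the closed case, a lap extends to a closed walk within this cost. By (5), every lap therefore satisfies
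$$\kappa(\text{lap})\le2\Delta,\qquad |n_{\rm lap}|\le CD\Delta. \tag{7}$$

**Step 4: The priors.** For the diamond $(p,q)$ of active bead $i$, put
$$\theta^i_e=v_e(n_p-n_q)_e/|n_p-n_q| .$$
This vector is faint, and $|\langle\theta^i,x\rangle|\le|x|$ for all $x$. Let $A_i$ and $A'_i$ be the maximum and minimum of $\langle\theta^i,n_w\rangle$ over simple entry-to-exit paths of the bead.

The entry-to-exit walks through $p$ and through $q$ differ in $\langle\theta^i,n_w\rangle$ by at least $t$. By (5), erasing their loops changes this by at most $CD$ times their cost. Together with (6) and (7), this yields
$$\sum_i(A_i-A_i')\ge rt-CD\Delta\ge cmt\Delta,\qquad \sum_i\max(A_i^2,A_i'^2)\le CD^2\Delta^2. \tag{8}$$

Draw $\lambda_i$ as in Lemma A.2(b), and put $f_i=\lambda_iA_i'+(\lambda_i)_+(A_i-A_i')$. This is the largest signal on a simple path through bead $i$. Write its means under $\nu_0$ and $\nu_1$ as $a_i-\delta_i$ and $a_i+\delta_i$. Then $\delta_i\ge0$, and
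$$\delta:=\sum_i\delta_i\ge c\Delta W/\Lambda^{7/2}\ge cKD\Delta. \tag{9}$$

On $\mathcal H$, use the mean rewards $\sum_i\lambda_i\theta^i$, and give the gate after active bead $i$ the reward $-a_i$. Give all edges outside $\mathcal H$ a fixed reward so negative that optimal stationary policies from $s_0$ avoid them. The two resulting priors are close.

Put $X_i=f_i-a_i$. By (8) and Kolmogorov's inequality, under either prior all partial sums of the $X_i$ are within $CD\Delta$ of their means with probability at least $7/8$. We work on this event.

**Step 5: The values.** Let $w$ be an entry-to-exit walk in active bead $i$. Together with the gate, and relative to the discount at entry, it earns
$$\lambda_i\langle\theta^i,d_w\rangle-e^{-\kappa(w)}a_i\le X_i+CD\,(1-e^{-\kappa(w)}). \tag{10}$$
If $\kappa(w)>2$, this holds because all terms are $O(D)$. If $\kappa(w)\le2$, then $|n_w-d_w|\le\kappa(w)|n_w|\le CD\kappa(w)$. Erasing loops changes the signal by at most $CD\kappa(w)$ by (5), and $|a_i|\le CD$. This proves (10). The same estimates show that a simple path attaining $f_i$ earns at least $X_i-CD\kappa(w)$.

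Under the first prior, (9) gives $\sum_iX_i\le0$. So all partial sums of the periodically repeated sequence are at most $CD$. By Abel summation, the terms $X_i$ contribute at most $CD$ to the return of any walk in $\mathcal H$. The discounted error terms in (10) telescope to at most $CD$. A final infinite stay in one bead earns at most $D$. Hence $V\le CD$.

Under the second prior, take the lap that attains every $f_i$. Its discount factors are non-increasing and lie in $[e^{-2},1]$. By Abel summation and (9), it earns at least $e^{-2}\delta-CD\Delta\ge c\delta$. In the closed case it can be repeated at cost at most $2\Delta$ per round. In the open case $\Delta=1$, and the walk can continue with zero rewards or with further such laps. In both cases,
$$V\ge c\delta/\Delta\ge cW/\Lambda^{7/2}.$$
For large $K$, (4) and Lemma A.1 finish the proof. ∎

## D. Random transitions (Proof of Theorem 3.3)

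### D.1. The lower bound

We use the standard Gaussian prior from signal detection (Ingster & Suslina, 2003). Compare $\theta=0$ with $\theta=\tau\xi'$, where $\xi'$ is an independent copy of $\xi$ and $\tau^2=1/(2\sqrt M)$. The Kullback–Leibler divergence between the two laws of $Y$ is
$$\tfrac M2\big(\tau^2-\log(1+\tau^2)\big)\le1/16 .$$
By Pinsker's inequality, the priors are close.

Under the second prior, $V\ge\tau(W-3D)$ with probability at least $8/9$. If $W\ge6D$, Lemma A.1 proves (a). Otherwise Corollary A.3 does. ∎

### D.2. An MDP with a polynomial gain

**Step 1: The MDP.** Put $q=M^{-1/2}$ and $L=M^8$. Let $P$ be the law of a vector $u\in\{-1,0,1\}^M$ with independent coordinates and $P(u_i=1)=P(u_i=-1)=q/2$. We choose $u^1,\dots,u^L$ in Step 2.

From $s_0$, the agent moves to a uniformly random state $j\in\{1,\dots,L\}$, where it has the actions $+$ and $-$. Action $\pm$ leads to each leaf $i$ with $u^j_i=\pm1$ with probability $1/M$, and to leaf $0$ otherwise. Each leaf has one terminating action. Leaves $1,\dots,M$ have $v_e=1$, and all other pairs have $v_e=0$.

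Let $\vartheta\in\mathbb R^M$ be the means at the noisy leaves, and from now on let $Y$ denote their sample averages. With $u_-$ denoting the coordinatewise negative part,
$$MV(\theta)=a_0+\frac1L\sum_j\langle u^j_-,\vartheta\rangle+\frac1L\sum_j\big(\langle u^j,\vartheta\rangle+a_j\big)_+ . \tag{11}$$
The numbers $a_j$ are arbitrary but observed exactly. Also,
$$MW=\frac1{L\sqrt{2\pi}}\sum_j\|u^j\|_2 .$$
We will obtain $MW\ge cM^{1/4}$ and estimate (11) with mean absolute error at most $C$. We may round $a_1,\dots,a_L$ to integers, which leaves countably many cases and avoids questions of measurability.

Let $Z$ have density proportional to $(\sin(z/4)/z)^4$, and put $f(x)=\mathbb E(x+Z)_+$. We have $\mathbb E|Z|<\infty$, and the characteristic function of $Z$ vanishes outside $[-1,1]$. By Fourier inversion,
$$|f(x)-x_+|\le C,\qquad f'(x)=\mathbb P(x+Z>0),\qquad |f^{(l)}|\le1\quad(l\ge1). \tag{12}$$
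We may therefore replace the last term of (11) by $F_L(\vartheta)$, where
$$F_L(y)=\frac1L\sum_jf(\langle u^j,y\rangle+a_j).$$

**Step 2: Choosing the vectors.** A *test* is a finite convex combination $\Phi(u,a)$ of functions $\pm u_if'(\langle u,y\rangle+a)$ with $y\in\mathbb R^M$. It extends continuously to $a\in[-\infty,\infty]$. Put $\Phi^*(u)=\max_a\Phi(u,a)$.

We claim that, for large $M$, the $u^j$ can be chosen so that, for all tests $\Phi$ and all $i$,
$$\frac1L\sum_j\Phi^*(u^j)\le\mathbb E_P\Phi^*+\frac3M,\qquad \frac1L\sum_j|u^j_i|\le2q,\qquad \frac1L\sum_j\|u^j\|_2\ge\frac{M^{1/4}}2. \tag{13}$$

Given $\Phi$, sample $n=4M^3$ terms from its convex combination, together with independent copies $z_k$ of $Z$. This gives a step function
$$\frac1n\sum_{k=1}^n\pm u_{i_k}\mathbf 1\{\langle u,y_k\rangle+z_k+a>0\}.$$
For fixed $u$, apply the Dvoretzky–Kiefer–Wolfowitz inequality to its positive and negative parts. The step function is within $1/M$ of $\Phi(u,\cdot)$ uniformly in $a$, except with probability $4e^{-2M}$. Since $4\cdot3^Me^{-2M}<1$, one realization works for all $u$.

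The maximum of the step function over $a$ is determined by the signs, the indices $i_k$, and the signs of the forms $\langle u,y_k-y_l\rangle+z_k-z_l$. These are at most $3^Mn^2$ linear forms in $(M+1)n$ variables. They have at most $(2\cdot3^Mn^2+1)^{(M+1)n}$ sign patterns. Thus every $\Phi^*$ is uniformly within $1/M$ of one of at most $e^{CM^5}$ fixed functions with values in $[-1,1]$.

Now draw the $u^j$ independently from $P$. By Hoeffding's inequality, the average of each such function is within $1/M$ of its mean, except with probability $2e^{-M^6/2}$. A union bound gives the first part of (13) with probability tending to one. The other two parts also hold with probability tending to one, by Hoeffding's inequality and $\mathbb E\|u\|_2\sim M^{1/4}$.

Fix such vectors. Then $MW\ge cM^{1/4}$. Substituting $Y$ for $\vartheta$ estimates the linear term of (11) without bias and with variance at most $4Mq^2=4$.

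**Step 3: Replacing the sample by $P$.** This step adapts the minimax proof of the dense model theorem (Reingold et al., 2008). Let $\rho$ range over the laws of $(u,a)$ with $u\sim P$ and $a\in[-\infty,\infty]$. This set is convex and weakly compact. The function
$$(\rho,\Phi)\longmapsto\frac1L\sum_j\Phi(u^j,a_j)-\mathbb E_\rho\Phi$$
is affine in each argument and continuous in $\rho$. For such a function, the minimum over the compact convex set can be exchanged with the supremum over the convex set of tests (Fan, 1953).

For each $\Phi$, the minimum over $\rho$ is at most $3/M$ by (13). Hence one law $\rho$ achieves this bound for all tests. Define
$$F(y)=\mathbb E_\rho\big[f(\langle u,y\rangle+a)-f(a)\big].$$
The integrand is read as $\langle u,y\rangle$ for $a=+\infty$ and as $0$ for $a=-\infty$. The choice of $\rho$ gives $|\partial_i(F_L-F)|\le3/M$ everywhere. Consequently,
$$\mathbb E\big|(F_L-F)(Y)-(F_L-F)(\vartheta)\big|\le3. \tag{14}$$

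**Step 4: An unbiased estimator of $F$.** Following Kolmogorov (1950), we invert the heat equation. By (12), the series
$$\psi_s=\sum_{l\ge0}\frac{(-s/2)^l}{l!}f^{(2l)}$$
converges, and all its derivatives of positive order are bounded by $e^{s/2}$. For a standard normal $g$, Taylor expansion gives $\mathbb E\psi_s^{(l)}(x+\sqrt s\,g)=f^{(l)}(x)$ for all $l\ge0$. Hence
$$\widehat F=\mathbb E_\rho\big[\psi_{\|u\|_2^2}(\langle u,Y\rangle+a)-f(a)\big]$$
is unbiased for $F(\vartheta)$, with the same convention at $a=\pm\infty$.

Let $(u,a)$ and $(u',a')$ be independent with law $\rho$. The Hermite expansion of Gaussian covariances gives
$$\operatorname{Var}\widehat F=\sum_{l\ge1}\frac1{l!}\,\mathbb E\Big[\langle u,u'\rangle^l\,f^{(l)}(\langle u,\vartheta\rangle+a)\,f^{(l)}(\langle u',\vartheta\rangle+a')\Big].$$
The number $|\langle u,u'\rangle|$ is at most the size of the common support, which is binomial with parameters $M$ and $q^2=1/M$. By (12),
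$$\operatorname{Var}\widehat F\le\mathbb Ee^{|\langle u,u'\rangle|}\le\Big(1+\frac{e-1}M\Big)^M\le e^{e-1}.$$

Together with (14), this shows that $\widehat F+(F_L-F)(Y)$ estimates $F_L(\vartheta)$ with mean absolute error at most $C$, uniformly in $\vartheta$ and in the $a_j$. Therefore $MR\le C$, while $MW\ge cM^{1/4}$. This proves (b). ∎
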